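# The Cost of a Maximum: Dynamic Programming in State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models (SSMs) perform poorly on a standard dynamic programming benchmark, maximum-weight independent set on a path. The known barriers do not apply to its recurrence, which is finite-state, has logarithmic communication complexity, and is computed by one ReLU neuron. We determine its cost at every depth. For weights in $[-W,W]$, the least width of an $L$-layer SSM that is correct at all lengths is, within an additive 2, the least $d$ with $d+(d+1)^{L-1}>W$. The lower bound allows dense transitions, arbitrary continuous gates, and bounded real states of infinite precision. For programs with $q$ variables, the first $q-1$ layers can be forced to contribute only additively, yet width $O_q(W^{C_q/L})$ always suffices. For diagonal SSMs that tolerate rounding errors, a polynomial barrier already appears at input length $O(W^2)$.

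## 1 Introduction

SSMs such as Mamba (Gu & Dao, 2023) update their state linearly, which lets them be trained by a parallel scan. Zubić et al. (2025) studied the limits of these models. They proved communication lower bounds for function composition and showed that finite-precision SSMs recognize only regular languages. They also reported failures on a dynamic programming (DP) benchmark of Dziri et al. (2023).

That benchmark differs from function composition. Its recurrence is itself a cheap parallel scan, over $(\max,+)$ instead of $(+,\times)$. We therefore ask: **how large must a linear recurrence be to run this dynamic program?**

Our contributions are as follows.

1. We determine the optimal width within an additive 2, for every depth $L$ and weight bound $W$ (Theorems 1 and 2). It is $W$ for one layer, $W/2+O(1)$ for two, and $W^{1/(L-1)}+O(1)$ for $L\ge3$.
2. If chosen items must be at least $q$ apart, we show that $q$ layers still need total width $W-q+2$ (Theorem 3). Conversely, every max-plus program with $q$ variables runs in width $O_q(W^{C_q/L})$, independently of the input length (Theorem 4).
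3. For diagonal SSMs that tolerate rounding errors, we prove a lower bound at a fixed length $n$, even with position-dependent gates (Theorem 5). For $W=n$ and polylogarithmic size, the optimal depth is $\Theta(\log n/\log\log n)$.

The idea behind the lower bound is that each new value of a running maximum forces a model to forget something. A bounded linear layer forgets permanently only by losing rank in the limit, and its rank can fall at most $d$ times.

## 2 Dynamic Programming Escapes the Known Barriers

The benchmark gives integers $w_1,\dots,w_n$ with $|w_t|\le W$ and asks for a heaviest subsequence with no two adjacent items. More generally, require chosen positions to differ by at least $q\ge2$. Then
$$\mathrm{OPT}_t=\max(\mathrm{OPT}_{t-1},\ \mathrm{OPT}_{t-q}+w_t),\qquad \mathrm{OPT}_t=0\ \text{ for } t\le0 .$$
Write $z^+=\max(z,0)$. The *gain* $g_t=\mathrm{OPT}_t-\mathrm{OPT}_{t-1}$ satisfies
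$$g_t=(w_t-g_{t-1}-\dots-g_{t-q+1})^+ .$$

Printing the whole solution after one pass needs linear memory in any recurrent model. To isolate the cost of the recurrence, we ask for one bit. Let $\mathrm{DP}_{W,q}$ be the set of inputs with $g_n>0$, that is, those for which every optimal solution uses the last item. Write $\mathrm{DP}_W=\mathrm{DP}_{W,2}$. Our constructions compute $g_t$ itself.

For $q=2$, the update $g_t=(w_t-g_{t-1})^+$ is an automaton with $W+1$ states. Any block of tokens acts by $g\mapsto\pm g+c$ followed by clipping to an interval. Blocks therefore have $O(\log W)$-bit summaries, so communication between contiguous blocks is cheap. These maps are monotone, so the groups they form have order at most two, and arguments based on non-solvable groups do not apply.

## 3 Background

We write $[a,b]$ for an interval of integers and compose maps from right to left.

**Definition 1 (Multi-layer SSM).** An SSM with widths $d_1,\dots,d_L$ over a finite alphabet has fixed initial states and updates
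$$h^\ell_t=A^\ell(z)\,h^\ell_{t-1}+b^\ell(z)\in\mathbb R^{d_\ell},\qquad z=(w_t,h^1_{t-1},\dots,h^{\ell-1}_{t-1}),$$
where the *gates* $A^\ell,b^\ell$ are continuous. Its output at time $t$ is a continuous function of $w_t$ and all states at time $t-1$. It *recognizes* a language if its last output is at least $1$ on nonempty members and at most $-1$ on all other nonempty words. It is *bounded* if its set of reachable states is bounded, and *finite-state* if that set is finite.

**Remark.** The current states of lower layers are continuous functions of $z$, so the gates may use them. The definition thus includes stacks of the layers of Zubić et al. (2025) with continuous gates and continuous position-wise networks of any size. For finite-state models, continuity is no restriction. In that case one extra coordinate per layer can encode the previous state, after which the gates need only current states.

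Without boundedness, or without continuity, one coordinate could store the whole input in its digits and recognize any language.

**Definition 2 (Ring).** The ring $\mathcal R(q,R)$ has as states the vectors $(y_0,\dots,y_{q-1})$ of nonnegative integers with sum $R$. The *move* $\sigma_i$ transfers one unit from pile $i$ to pile $i+1 \bmod q$, and does nothing if pile $i$ is empty. The *maps of the ring* are the compositions of moves.

Every constant map is a map of the ring, since we can gather all units in one pile and then distribute them. For $j\in[0,R]$, put
$$c_j=\sigma_{q-1}^j\cdots\sigma_1^j\sigma_0^j .$$
Under $c_j$, exactly $\min(j,Y_i)$ units leave pile $i$, where $Y_i=y_0+\dots+y_i$. Hence
$$c_j:\ Y_i\mapsto\max(Y_i,j)\ \text{ for all } i,\qquad c_jc_{j'}=c_{\max(j,j')}.\tag{1}$$

The dynamic program runs on the states of $\mathcal R(q,W)$. Let $y_1,\dots,y_{q-1}$ be the last $q-1$ gains, oldest first, and let $y_0$ be $W$ minus their sum. The token $W-a$ produces the gain $(y_0-a)^+$. So it applies $\sigma_0^a$ and then rotates the piles left by one place. This has two consequences.

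- A word of $q$ tokens, all equal to $W$ except for $W-1$ in position $i+1$, acts as $\sigma_i$. In particular, all states are reachable.
- Any two states are distinguished by a nonempty word. Rotate a pile on which they differ to position 0, then read $W-a$, where $a$ is the smaller of its two values.

## 4 Dynamic Programming Requires Wide or Deep Models

**Theorem 1.** *If a bounded SSM recognizes $\mathrm{DP}_W$, then*
$$W+1\le d_1+\prod_{\ell=2}^L(d_\ell+1).$$

The proof fixes the states of the layers one at a time and measures how much of the task remains. A real state may never return exactly to an earlier value, so we use limits of words. These form the enveloping semigroup of Ellis (1960). We allow any $q$ until the last step.

Fix a bounded SSM recognizing $\mathrm{DP}_{W,q}$, and let $Q$ be the finite set of DP states. Let $X$ be the closure of the set of reachable pairs (all hidden states, DP state). It is compact, and each word $u$ induces a continuous map $T_u:X\to X$. Let $E$ be the closure of these maps in $X^X$ under pointwise convergence.

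For a tuple $s=(s^1,\dots,s^{\ell-1})$, let $X_s$ be the set of points of $X$ whose first $\ell-1$ layers equal $s$. Put $E_s=\{F\in E:F(X_s)\subseteq X_s\}$. We write $x^\ell$ for layer $\ell$ of a point $x$.

**Lemma 1.**

1. *$E$ and each $E_s$ are compact and closed under composition.*
2. *Each $F\in E$ acts on the DP state by a map $\bar F:Q\to Q$.*
3. *Let $X_s\neq\emptyset$, and let $V$ be the affine hull of $\{x^\ell:x\in X_s\}$. Each $F\in E_s$ acts on layer $\ell$ of $X_s$ by a unique affine map $\alpha_F:V\to V$. Both $\bar F$ and $\alpha_F$ depend continuously on $F$ and respect composition.*
4. *In $X$, the hidden states determine the DP state.*

*Proof.* (1) Tychonoff's theorem makes $E$ compact. The map $G\mapsto T_uG$ is continuous because $T_u$ is, so $T_uE\subseteq E$. For each $G\in E$, the map $F\mapsto FG$ is continuous, so $EG\subseteq E$. The condition defining $E_s$ is closed and is preserved by composition.

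(2) Sending points with equal DP states to points with equal DP states is a closed condition, and every $T_u$ satisfies it.

(3) Take finitely many $x_i\in X_s$ and reals $\lambda_i$ with $\sum\lambda_i=0$ and $\sum\lambda_ix_i^\ell=0$. On a word $u$, the lower layers follow the same trajectory from every $x_i$, so layer $\ell$ applies the same affine map to each. Thus $\sum\lambda_iF(x_i)^\ell=0$ for $F=T_u$, and by closure for all $F\in E$. This makes $\alpha_F$ well defined. Both $\alpha_F$ and $\bar F$ are read off from the values of $F$ at finitely many fixed points, which gives continuity. Uniqueness gives compatibility with composition.

(4) For a fixed nonempty word, the last output is continuous in the starting state. The output inequalities therefore extend from reachable points to $X$. Now apply a word that distinguishes two given DP states. ∎

**Definition 3 (Open system).** Let $P\subseteq Q$ and let $\mathcal G$ be a set of maps $P\to P$. A tuple $s$ *leaves $(P,\mathcal G)$ open* if every state of $P$ occurs in $X_s$, and every map in $\mathcal G$ equals $\bar F|_P$ for some $F\in E_s$. We identify systems up to renaming their states. A *maximum with $m$ values* is the system on $[1,m]$ with maps $\max(\cdot,j)$ for $j\in[1,m]$.

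Compositions of open maps are open. The empty tuple leaves $\mathcal R(q,W)$ open. By Lemma 1(4), a tuple fixing all $L$ layers can leave only one state open.

Suppose $s$ fixes $\ell-1$ layers and leaves a system on $P$ open. Then
$$K=\{(\alpha_F,\bar F|_P):F\in E_s,\ \bar F(P)\subseteq P\}$$
is a compact monoid with jointly continuous multiplication. The second component of an element is its *label*. Its *rank* is the dimension of the image of its first component, and lies in $[0,d_\ell]$.

Every nonempty compact Hausdorff topological semigroup contains an idempotent (Numakura, 1952). For $k\in K$, let $k^\omega$ be an idempotent in the closure of $\{k,k^2,\dots\}$. Its rank is at most that of $k$. If the label of $k$ is idempotent, then $k^\omega$ has the same label.

We use two simple observations. First, let $e\in K$ be an idempotent whose affine map has image $Z$. The set $eKe$ is a closed subsemigroup, and its elements have images inside $Z$. An idempotent of $eKe$ therefore has rank $\dim Z$ exactly when it fixes $Z$ pointwise. Second, if $F\in E_s$ and $\alpha_F(\xi)=\xi$, then $F\in E_{(s,\xi)}$.

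**Lemma 2 (A layer divides a maximum).** *If $s$ leaves a maximum with $m$ values open, then some $(s,\xi)$ leaves a maximum with at least $m/(d_\ell+1)$ values open.*

*Proof.* Let $r(j)$ be the least rank of an element with label $\max(\cdot,j)$. Multiplication cannot increase rank, so $r$ is nonincreasing. It is therefore constant on an interval $[a,b]$ with at least $m/(d_\ell+1)$ values. Choose an idempotent $e$ with label $\max(\cdot,a)$ and rank $r(a)$, and let $Z$ be its image.

For $j\in[a,b]$, take $k$ with label $\max(\cdot,j)$. Then $(eke)^\omega$ has the same label, so its rank is at least $r(j)=\dim Z$. Hence it fixes $Z$ pointwise.

Apply a representative of $e$ to a point of $X_s$ with DP state $a$. The result has DP state $a$ and some layer-$\ell$ state $\xi\in Z$. Representatives of the idempotents above preserve $X_{(s,\xi)}$ and carry this point to every DP state in $[a,b]$. ∎

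**Lemma 3 (A layer only subtracts from a ring).** *If $s$ leaves $\mathcal R(q,R)$ open and $R>d_\ell$, then some $(s,\xi)$ leaves open all idempotent maps of $\mathcal R(q,m)$, for some $m\ge R-d_\ell$.*

*Proof.* Let $r(j)$ be the least rank of an element with label $c_j$. By (1), $r$ is nonincreasing, so $r(j)=r(j+1)$ for some $j\le d_\ell$. Choose an idempotent $e$ with label $c_j$ and rank $r(j)$, and let $Z$ be its image. Choose $k_i\in eKe$ with label $c_j\sigma_ic_j$ for each $i$.

Subtracting $j$ from pile 0 identifies $P'=\{y:y_0\ge j\}$ with the states of $\mathcal R(q,R-j)$. On $P'$, the label of $k_i$ is the move $\sigma_i$ of this smaller ring. Indeed, only $\sigma_0$ can leave $P'$, and when it does, $c_j$ takes the unit back. By (1), the product $k_{q-1}\cdots k_0$ has label $c_{j+1}$.

For $k\in eKe$, let $\delta(k)$ be the absolute determinant of its linear part on $Z$, with $\delta=1$ if $Z$ is a point. The function $\delta$ is continuous and multiplicative on a compact semigroup, so $\delta\le1$. It follows that
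$$\delta(k)=1\iff\delta(k^\omega)=1\iff k^\omega\text{ fixes }Z\text{ pointwise}.$$
The idempotent $(k_{q-1}\cdots k_0)^\omega$ has rank at least $r(j+1)=\dim Z$. Hence $\delta(k_{q-1}\cdots k_0)=1$, and so $\delta(k_i)=1$ for every $i$.

Now let $\phi$ be any idempotent map of the smaller ring. Some product $k$ of $e$ and the $k_i$ has the idempotent label $\phi c_j$, and $\delta(k)=1$. Thus $k^\omega$ acts as $\phi$ on $P'$ and fixes $Z$ pointwise.

As in Lemma 2, applying $e$ gives a point with DP state in $P'$ and layer-$\ell$ state $\xi\in Z$. Constant maps are idempotent, so every state of $P'$ occurs in $X_{(s,\xi)}$. ∎

*Proof of Theorem 1.* We may assume $W>d_1$. Apply Lemma 3 to the first layer. For $q=2$, the idempotents $c_j$ form a maximum, so a maximum with at least $W-d_1+1$ values remains open. Apply Lemma 2 to each remaining layer. Only one value can remain at the end, which gives the inequality. ∎

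The proof explains why the first layer is weak. It faces unit moves, and if one round of unit moves costs no rank, then no number of them does.

## 5 The Lower Bound Is Attained

**Theorem 2.** *Let $L\ge2$, $d_1\ge2$, and $d_2,\dots,d_L\geq1$. If*
$$W+1\le d_1-2+\prod_{\ell=2}^Ld_\ell,$$
*then there is a finite-state SSM with these widths whose state determines $g_t$ for $q=2$ at all times. Its layers after the first are diagonal, with entries in $\{0,1\}$.*

The first layer runs a small copy of the program and counts the overflow. This turns the remaining task into repeated clipping, which the other layers perform one digit at a time.

**Lemma 4.** *Let $N=B_1\cdots B_r$. Let $I_0,I_1,\dots$ be nonempty intervals with at most $N$ points. Fix $v_0\in I_0$, and let $v_t$ be the point of $I_t$ nearest to $v_{t-1}$. Suppose a finite-state SSM has two properties:*

- *Its state at time $t$ determines $I_t$ up to translation by a multiple of $N$.*
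- *Its previous state and current token determine $(I_{t-1},I_t)$ up to a common such translation.*

*Then $r$ further diagonal layers of widths $B_1,\dots,B_r$, with entries in $\{0,1\}$, determine $v_t-\min I_t$.*

*Proof.* Suppose the layers built so far locate, within $I_t$, a subinterval $J_t\ni v_t$ with at most $B\Delta$ points, where $B\Delta$ divides $N$. Note that $v_t$ is also the point of $J_t$ nearest to $v_{t-1}$. We reduce the size to $\Delta$ with a layer of width $B$. Starting from $J_t=I_t$, this proves the lemma.

For $i\in[0,B-1]$, let $\tau_{t,i}$ be the unique integer in $[\min J_t,\min J_t+B\Delta-1]$ congruent to $i\Delta$ modulo $B\Delta$. Coordinate $i$ stores whether $v_t\ge\tau_{t,i}$. Write $\tau=\tau_{t,i}$.

- If $\tau=\min J_t$ or $\tau>\max J_t$, then $J_t$ determines the bit.
- Otherwise $v_t\ge\tau$ exactly when $v_{t-1}\ge\tau$. If $\tau\notin J_{t-1}$, then $J_{t-1}$ determines the bit.
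- In the remaining case $\tau=\tau_{t-1,i}$, and the bit is unchanged.

Each coordinate is therefore overwritten or kept. The choice is invariant under common translations by multiples of $N$, so the gates can make it. The bits compare $v_t$ with every multiple of $\Delta$ in $J_t$, which locates $v_t$ within at most $\Delta$ points. ∎

*Proof of Theorem 2.* Put $N=\prod_{\ell\ge2}d_\ell$, $W'=\min(W,d_1-2)$, and $W''=W-W'<N$. Let $a_t=W-w_t\ge0$. Starting from zero, define
$$g'_t=(W'-g'_{t-1}-a_t)^+,\qquad o_t=(a_t-W'+g'_{t-1})^+,\qquad g''_t=(W''-g''_{t-1}-o_t)^+ .$$
Checking the cases $o_t=0$ and $o_t>0$ shows by induction that $g_t=g'_t+g''_t$.

Let $\theta_0=0$ and $\theta_t=a_t-W'-\theta_{t-1}$. Since $o_t-g'_t=a_t-W'+g'_{t-1}$, the numbers $\pi_t=(-1)^{t-1}(\theta_t+g'_t)$ satisfy
$$\pi_t-\pi_{t-1}=(-1)^{t-1}o_t .$$

The first layer stores $g'_t$ as a vertex of a simplex in $\mathbb R^{W'}$. This works because every map of the vertices extends to an affine map. In two more coordinates it runs the real-linear recurrence
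$$\zeta_t=e^{2\pi\mathrm i(a_t-W')/N}\,\overline{\zeta_{t-1}},\qquad\zeta_0=e^{2\pi\mathrm i/(4N)}.$$
Then $\zeta_t=\exp\big(2\pi\mathrm i(\theta_t+(-1)^t/4)/N\big)$. So the layer determines $g'_t$, the parity of $t$, and $\pi_t\bmod N$.

Let $u_t=g''_t$ for even $t$ and $u_t=W''-g''_t$ for odd $t$. Then $u_t$ is $u_{t-1}+(-1)^{t-1}o_t$ clipped to $[0,W'']$. Consequently $v_t=u_t-\pi_t$ is the point of $I_t=[-\pi_t,W''-\pi_t]$ nearest to $v_{t-1}$. Lemma 4 gives $v_t-\min I_t=u_t$, and hence $g_t$. ∎

**Corollary 1.** *Let $d_0$ be the least integer $d\geq0$ with $d+(d+1)^{L-1}>W$. The least common layer width of a bounded $L$-layer SSM recognizing $\mathrm{DP}_W$ lies in $[d_0,d_0+2]$.*

For $L=1$, the simplex encoding attains $d_0=W$. For $W=2^{16}$ the values are:

| Depth $L$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $d_0$ | 65536 | 32768 | 255 | 40 | 15 |

The experiments of Zubić et al. (2025) use $W=5$, where width 5 suffices. The cost of the recurrence therefore does not explain those particular failures. It becomes an obstacle as the weights grow, since at any fixed depth it is exponential in their bit length.

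## 6 Wider Programs Delay the Benefit of Depth

A ReLU network with $q-1$ recurrent neurons computes the gains for spacing $q$. For SSMs, each increase in $q$ moves one more layer from the product into the sum.

**Theorem 3.** *If a bounded SSM with $L\ge q-1$ layers recognizes $\mathrm{DP}_{W,q}$, then*
$$W+2\le\sum_{\ell=1}^{q-1}(d_\ell+1)+\prod_{\ell=q}^L(d_\ell+1).$$
*In particular, $q$ layers need total width at least $W-q+2$.*

Lemma 3 preserves only idempotent maps. With three or more piles, however, unit moves can be rebuilt from idempotents.

**Lemma 5.** *For $q\ge3$ and $m\ge1$, products of idempotent maps of $\mathcal R(q,m)$ realize all moves of $\mathcal R(q-1,m-1)$ on the set $\{y:y_0=1\}$.*

*Proof.* We use two kinds of idempotents. The map $f_i=\sigma_i^m$ empties pile $i$ into the next pile. The map $p_i$ is $c_1$ rotated to pile $i$: if that pile is empty, it takes one unit from the first nonempty pile after it.

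Regard a pile holding one unit as a marker. The other piles, in cyclic order, form the smaller ring. If the marker is at $i$, then on piles $(i-1,i,i+1)$ we have
$$p_{i-1}f_{i-1}:(a,1,b)\mapsto(1,a,b),$$
$$p_{i-1}f_{i-1}f_i:(a,1,b)\mapsto\begin{cases}(1,a-1,b+1),&a\ge1,\\(1,0,b),&a=0.\end{cases}$$
Both operations move the marker backward past one pile. The second also performs the smaller ring's move on that pile.

After $q(q-1)$ operations, the marker is back at position 0. Every other pile has been passed $q$ times and is also back in place. Using the second operation exactly once gives any desired move. ∎

*Proof of Theorem 3.* For each of the first $q-2$ layers, apply Lemmas 3 and 5. This removes one pile and at most $d_\ell+1$ units. Applying Lemma 3 to layer $q-1$ then leaves a maximum with at least $W+2-\sum_{\ell<q}(d_\ell+1)$ values. Lemma 2 handles the remaining layers.

If the hypothesis $R>d_\ell$ of Lemma 3 fails at some stage, then $W+1\le\sum_{i\le\ell}(d_i+1)$, and the inequality already holds. ∎

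One might suspect that some fixed program defeats every depth. The next theorem rules this out for all max-plus recurrences, including the Viterbi recurrence with bounded integer scores.

**Theorem 4.** *For every $q$ there is a constant $C_q$ with the following property. Let the tokens be $q\times q$ matrices $M_t$ with entries in $[-W,W]$, and put*
$$x_0=0,\qquad x_t(i)=\max_j\big(M_t(i,j)+x_{t-1}(j)\big).$$
*For all $W,L\ge1$, there is a finite-state $L$-layer SSM of width at most $C_qW^{C_q/L}$ whose state determines $x_t$ up to an additive constant at all times.*

The proof is in Appendix A. It covers $\mathrm{DP}_{W,q}$ by taking $x_t=(\mathrm{OPT}_t,\dots,\mathrm{OPT}_{t-q+1})$. These entries differ by at most $W$, so absent transitions can be given weight $-W$. For fixed $q$, the optimal exponent of $W$ is therefore $\Theta(1/L)$.

## 7 Polynomial-Length Inputs Are Already Hard

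Theorem 1 does not bound the length at which a narrow model fails. For diagonal models we can give such a bound, while also allowing discontinuous and position-dependent gates.

**Definition 4 (Rounding-tolerant diagonal SSM).** On inputs of length $n$, such a model has $h^\ell_0=0$ and
$$h^\ell_t=a^\ell_t\odot h^\ell_{t-1}+b^\ell_t+\varepsilon^\ell_t\in\mathbb C^d .$$
The vectors $a^\ell_t,b^\ell_t$ have entries of modulus at most 1. They are arbitrary functions of $t$, $w_t$, and the lower states at times $t-1$ and $t$. The answer is any function of $w_n$ and the states at times $n-1$ and $n$. The model is correct *with precision $p$* if it is correct for all errors $\varepsilon^\ell_t$ with entries of modulus at most $2^{-p}$.

A model with such gates that is exact on a fixed-point grid meets this definition with $O(\log n)$ extra bits, because the gates can round the states they read.

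**Theorem 5.** *If such a model with $L$ layers decides $\mathrm{DP}_W$ at length $n\geq2$ with precision $p\ge\log_2n$, then*
$$L^2d^2p=\Omega\big(\min(W,\sqrt n)^{1/L}\big).$$

We again fix one layer at a time. Collisions between short words take the place of idempotents.

*Proof.* Every state entry has modulus at most $2n$. Without errors, a stretch of input acts on a layer by a map $h\mapsto a\odot h+b$ with $|a_i|\le1$ and $|b_i|\le n$. Define the *distance in coordinate $i$* between two such maps as their largest difference over $|h_i|\le2n$. It is at most $6n$. A common continuation with multiplier $a$ scales it by exactly $|a_i|$.

Put $\eta=2^{-p}/(6n)$. By discretizing $a$ and $b$, choose an integer $S=O(dp)$ such that any $2^S$ of these maps include two at distance at most $\eta^22^{-p}$ in every coordinate. Let $M=25L^2dS$. It suffices to derive a contradiction from $M^L\le W$ and $4M^{2L}<n$.

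**The invariant.** Reserve the last token, and pad the start with zeros. At stage $\ell$, the other positions are divided into *slots*, indexed in lexicographic time order by
$$(c_L,r_L,\dots,c_{\ell+1},r_{\ell+1})\in[0,M-1]^{2(L-\ell)}.$$
The *value* of a slot is $v=\sum_{j>\ell}r_jM^{L-j}$. Every slot has a *blank* filling, and *live* slots also have an *active* filling. A filling specifies tokens and the errors in layers $1,\dots,\ell$. We maintain the following for some integer $\beta\ge1$.

1. The states of layers $1,\dots,\ell$ at slot boundaries do not depend on the fillings chosen.
2. An active filling acts on the gain as $\max(\cdot,\beta+v)$. A blank filling acts as $\max(\cdot,j)$ for some $j<\beta$.
3. At least a fraction $1-4\ell/(5L)$ of the slots are live.

The word $(W,W-j,W-j,W)$ acts as $\max(\cdot,j)$. This establishes stage 0 with $\beta=1$, using $j=1+v$ for active fillings and $j=0$ for blank ones.

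**Hidden rows.** At stage $\ell<L$, each filling determines an error-free affine map on layer $\ell+1$, by property 1. Group the slots into blocks of $M^2$. View each block as a grid with column $c_{\ell+1}$ and row $r_{\ell+1}$.

Call row $r$ of a block *hidden* if there are two ways to fill the block such that:

- the first has highest active row $r$;
- the second has active slots only in rows below $r$;
- their maps are at distance at most $2^{-p}$ in every coordinate.

Call a slot *exposed* if it is live and its row is not hidden. A *ramp* is a sequence of $S$ exposed slots with strictly increasing columns and rows.

We claim that no block contains $d+1$ ramps, each entirely later and lower than the one before. Suppose one does, and keep all slots outside these ramps blank. Examine the ramps from last to first, maintaining a set $C$ of coordinates, initially empty. At each ramp, consider filling it all active or all blank. If either choice has a multiplier of modulus at most $\eta$ over the ramp's time span in some coordinate outside $C$, fix that choice and add that coordinate to $C$. Otherwise stop. Since $|C|\le d$, we stop at some ramp.

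For $i\notin C$, any filling of any part of this ramp's span has multiplier of modulus at least $\eta^2$ in coordinate $i$. Indeed, the modulus in each slot is at least the product of its moduli under the two choices.

Consider the $2^S$ fillings of this ramp, with everything before it blank. Two of them are at distance at most $\eta^22^{-p}$ at the end of the ramp. Just after the last slot where they differ, their distance is therefore at most $2^{-p}$ outside $C$. From there, continue both with blanks to the end of the ramp, and then with the fixed fillings of the later ramps. Their distance in $C$ drops to at most $6n\eta=2^{-p}$.

The last differing slot is the highest active slot of one filling, and the other filling uses only lower rows. Its row is therefore hidden, a contradiction. This proves the claim.

**Counting.** Divide the block into a $5Ld\times5Ld$ array of square boxes of side $5LS$. A box without a ramp has fewer than $S$ exposed slots on each diagonal, so at most a fraction $2/(5L)$ of its slots are exposed. By the claim, each antidiagonal of the array has at most $d$ boxes with ramps. Such boxes thus form at most a fraction $2/(5L)$ of the array.

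At most a fraction $4/(5L)$ of each block is exposed. By property 3 and averaging, some row $r$ is hidden in at least a fraction $1-4(\ell+1)/(5L)$ of the blocks.

**The next stage.** Make the blocks the new slots. A block is live if row $r$ is hidden in it, and the two witnessing fillings become its active and blank fillings. Other blocks are filled with blanks. Replace $\beta$ by $\beta+rM^{L-\ell-1}$. Properties 2 and 3 follow.

For property 1, run the new blank fillings with no errors in layer $\ell+1$, and record its boundary states. From each recorded state, the active filling ends within $2^{-p}$ of the next one. One permitted error at its last step makes them equal.

At stage $L$, there is a single slot, and it is live. Its two fillings give the same states in all layers. One gives gain $\beta$ and the other gives a smaller gain. The last token $w_n=\beta$ then requires different answers, a contradiction. ∎

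The construction of Theorem 2 also works in this model, with $d=\lceil(W+1)^{1/(L-1)}\rceil$ and $p=O(\log(nW))$. Take $W'=0$, let the first layer accumulate $\pi_t/(2W)$ using the parity of the position, and let the gates round. So for $W=n$ and polylogarithmic width and precision, depth $\Theta(\log n/\log\log n)$ is necessary and sufficient.

## 8 Related Work

**Lower bounds for multi-layer SSMs.** Following Peng et al. (2024), Zubić et al. (2025) bounded the size of one-layer SSMs by communication complexity. Zubić et al. (2026a) extended this to $L$ layers, proving $d^2p=\Omega(N/L^3)$ for composing $L+3$ functions on $N$ points. Those proofs use only that a block has a short affine summary, and our task has short summaries too. Kozachinskiy et al. (2026) proved infinite-precision bounds using VC dimension. Their multi-layer hard task is also hard for nonlinear recurrent networks. Merrill et al. (2024, 2026) obtained limitations that depend on complexity assumptions.

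**State dimension of automata.** One dense layer simulates any automaton with one coordinate per state (Merrill et al., 2024). Linear lower bounds are known when each automaton state has a single hidden encoding, both for one layer (Terzić et al., 2025) and for several (Zubić et al., 2026b). These are the closest earlier width bounds. Ours allow arbitrarily many encodings of a state, which is the freedom that Theorem 2 exploits. We know of no earlier depth–width law for dense SSMs that is tight within an additive constant.

**Algebraic methods.** Analyzing a cascade one layer at a time through its subsemigroups goes back to Krohn & Rhodes (1965). Shakerinava et al. (2026) characterized the groups tracked by diagonal SSMs at each depth, and Nowak et al. (2026) studied the role of the arithmetic model. Our constructions use the flip-flops of Sarrof et al. (2024) and counting by reflections as in Grazzi et al. (2025).

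**Other borrowed ideas.** The splitting $g=g'+g''$ is a form of the composition rule for play operators in hysteresis theory (Brokate & Sprekels, 1996). Finding a maximum digit by digit is folklore. Exploiting collisions of short update sequences is familiar from linear sketching (Li et al., 2014). Appendix A uses standard shortest-path potentials, and its induction through lower-rank factorizations is in the spirit of Izhakian & Merlet (2018).

## 9 Conclusion

A recurrence can be finite-state and easy to parallelize while still being expensive for a linear model. For the path benchmark, we determined this expense at every depth within an additive 2. For general max-plus programs with a fixed number of variables, the worst-case exponent is $\Theta(1/L)$.

Theorems 1 and 3 treat the recurrence as exactly affine, and Theorem 5 requires tolerance to rounding. They do not cover models that rely on a specific rounding rule or on exponentially growing states. Two questions remain open: the exact exponent for $q\ge3$, and whether Theorem 5 extends to dense transitions.

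## Appendix A: Proof of Theorem 4

All implied constants depend only on $q$. For every integer $J\ge1$, we build $O(J)$ layers of width $O(W^{q/J})$. This proves the theorem when $L$ exceeds a constant. For smaller $L$, use a simplex encoding of the at most $(2W+1)^q$ values of $x_t$ modulo additive constants.

We use induction on $q$, the case $q=1$ being trivial. Let $B=\lceil(cW)^{1/J}\rceil$ for a large constant $c$. The following modules can be driven by any finite data from lower layers.

- A *register* keeps or overwrites a value, using one coordinate.
- A resettable *counter* modulo any integer uses two coordinates.
- An *automaton* with $m$ states uses $m-1$ coordinates.
- A *running maximum with resets* over $O(W)$ values uses a register and $J$ layers of width $B$. This is Lemma 4 with $I_t=[a_t,B^J-1]$, or $I_t=\{a_t\}$ at a reset.

Any module can be paused by using identity transitions.

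View the tokens as a layered graph with $q$ nodes at each time. The max-plus product of an interval of tokens lists the best path weights across it. Changing the first and last edges of a path shows that the entries of a nonempty product differ by at most $4W$. We store products up to an additive constant, so each fits in a register.

### A.1 Tracks and heavy intervals

Choose a maximum-weight perfect matching in each token. These matchings join into $q$ disjoint *tracks*. An automaton with $q!$ states renames the nodes by their tracks. Let $\pi_t(i)$ be the weight of track $i$ up to time $t$, and define *reduced weights*
$$m_t(j\to i)=M_t(i,j)+\pi_{t-1}(j)-\pi_t(i),\qquad m_0=0 .$$
Track edges have reduced weight zero, and each reduced weight changes by at most $4W$ per step. Counters and a register provide the reduced weights modulo any fixed integer.

A *cycle* is a directed simple cycle on at least two tracks. By optimality of the matchings, its reduced weight within one token lies in $[-2qW,0]$. Call an interval $I$ of tokens *$C$-heavy* if
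$$\sum_{e\in C}\max_{t\in I}m_t(e)>0,$$
and *heavy* if this holds for some cycle $C$.

**Lemma 6.** *There is a constant $c_0$ such that, if an interval contains $c_0$ disjoint heavy intervals, its product factors as $U\otimes V$ with inner dimension $q-1$. Up to additive constants, $U$ and $V$ have entries in $[0,4W]$.*

*Proof.* Add a tiny amount to each track edge, and then much smaller generic amounts to all edges. Now the tracks use the unique optimal matchings, and best paths are unique. Heavy intervals remain heavy, and best paths are also best for the original weights.

Consider the $q^2$ best paths across the interval. If at some time they all avoid one node, split the product at that time and delete the node. This time is interior, so both factors are submatrices of nonempty products, as required.

Suppose instead that the paths always occupy all nodes. By uniqueness, any two of them meet on an interval of times. Their pattern of coincidences therefore changes at most $q^4$ times. For large $c_0$, some stretch with a constant pattern contains at least $q$ times as many disjoint heavy intervals as there are cycles. On this stretch the paths form $q$ disjoint best paths, which we call *lanes*. Define reduced weights relative to the lanes.

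Each of these heavy intervals is also heavy relative to the lanes. If lanes and tracks agree throughout it, their potentials differ by constants, which cancel around a cycle. Otherwise the lanes use a strictly suboptimal matching in some token, and that token contains a positive cycle.

Hence some cycle $(e_1,\dots,e_k)$ is heavy, relative to the lanes, on disjoint intervals $I_1<\dots<I_k$. For each shift $s$ modulo $k$, form the path that takes $e_{j+s}$ at its best time in $I_j$ and otherwise follows the lanes. It begins and ends on the same lane. The reduced weights of these $k$ paths have a positive sum, so one of them beats its lane. This contradicts the lane being a best path. ∎

### A.2 Marking heavy intervals

**Lemma 7.** *For each cycle $C$, $O(J)$ layers of width $O(B^q)$ can mark times so that an interval without marks is not $C$-heavy, while an interval with $J+2$ marks is $C$-heavy.*

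*Proof.* Let $k=|C|$, and view $m_t$ as a vector in $\mathbb Z^k$. Put $s_j=B^{J-j}$. Let $\lfloor\cdot\rfloor_j$ round down to multiples of $s_j$. Roundings, maxima, and vector inequalities are coordinatewise.

Scale 0 has $\mu^0_t=\hat\mu^0_t=\lfloor m_t\rfloor_0$ and *fires* at every time. For $j\in[1,J]$, put
$$\hat\mu^j_t=\max(\mu^j_{t-1},\lfloor m_t\rfloor_j).$$
Scale $j$ fires if $\operatorname{sum}(\hat\mu^j_t)>-k(s_j-1)$. Set $\mu^j_t=\mu^{j-1}_t$ if it fires, and $\mu^j_t=\hat\mu^j_t$ otherwise. At time 0, all vectors are zero and all scales are declared to fire. The marks are the positive times at which scale $J$ fires. We need three facts.

(i) *Both $\mu^j_t$ and $\hat\mu^j_t$ are nondecreasing in $j$, and $\operatorname{sum}(\mu^j_t)\le0$.* This follows by induction on $t$. We have $\mu^j_t=\hat\mu^i_t$, where $i$ is the largest nonfiring scale at most $j$, or 0 if there is none.

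(ii) *If scale $j\geq1$ fires at successive firing times $t_0<t$, then scale $j-1$ fires in $[t_0+1,t]$.* This is clear for $j=1$. For $j\geq2$, from $t_0$ until either scale fires, we have $\mu^{j-1}=\lfloor\mu^j\rfloor_{j-1}$. If scale $j-1$ has not fired before $t$, then
$$\operatorname{sum}(\hat\mu^{j-1}_t)\ge\operatorname{sum}(\hat\mu^j_t)-k(s_{j-1}-s_j)>-k(s_{j-1}-1),$$
so it fires at $t$.

(iii) *If $[a,t]$ contains $j+1$ firings of scale $j$, then $\mu^j_t\le\max_{[a,t]}m$.* This is clear for $j=0$. Otherwise let $t'$ be the last such firing. By (ii), $[a,t']$ contains $j$ firings of scale $j-1$. Induction bounds $\mu^j_{t'}=\mu^{j-1}_{t'}$, and later updates preserve the bound.

At the end of an interval without marks, $\mu^J$ dominates every $m_t$ in the interval and has nonpositive sum. So the interval is not $C$-heavy. In an interval with $J+2$ marks, (iii) shows that $\hat\mu^J$ at the last mark is at most $\max m$ over the interval. Its sum is positive, so the interval is $C$-heavy.

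It remains to implement the scales. By (i), $\mu^j_t>m_t-s_0$ and $\operatorname{sum}(\mu^j_t)\le0$. Hence $\mu^j_t$ and $\hat\mu^j_t$ are within $O(s_0)$ of $m_t$. All the operations above can therefore be performed on residues modulo a sufficiently large multiple of $s_0$.

A register stores the residue of $\rho$, the vector $\hat\mu^{j-1}$ at the latest firing of scale $j-1$. There are two cases.

- If scale $j-1$ has not fired after the latest firing of scale $j$, then $\mu^j_t-\mu^{j-1}_t\in[0,s_{j-1}]^k$.
- Otherwise $\mu^j_t\ge\rho$ by (i), and $\operatorname{sum}(\rho)\geq-(k+1)s_{j-1}$. Hence $\mu^j_t-\rho\in[0,(k+1)s_{j-1}]^k$.

In both cases the offset is a multiple of $s_j$. An automaton with $O(B^k)$ states stores the case and the offset, and the lower layers supply the data for its transition. Each scale uses two layers. ∎

### A.3 Completing the induction

Run Lemma 7 for all cycles in parallel and combine their marks. The tokens after the latest mark form an interval that is not heavy. We first compute its product.

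Restart the potentials at that mark. The first token then has reduced weights of modulus at most $2W$. Since no two-cycle is heavy, all reduced weights in the interval are at most $2W$. Each two-cycle has weight at least $-4W$ within a token, so all reduced weights are at least $-6W$. The reduced weights and the differences of potentials are thus $O(W)$, and counters recover them exactly.

A best path in this interval need not return to a track it has left, because every cycle contributes at most zero. It therefore changes tracks at most $q-1$ times. For a fixed starting track, let $D^r_t(i)$ be the best reduced weight to track $i$ with at most $r$ changes. Then
$$D^r_t(i)=\max\Big(D^r_{t-1}(i),\ \max_j\big(D^{r-1}_{t-1}(j)+m_t(j\to i)\big)\Big).$$
Given $D^{r-1}$, this is a running maximum over $O(W)$ values, including one for $-\infty$, and it is reset at each mark. So $O(J)$ layers compute the product since the latest mark.

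Call the tokens after one mark, up to and including the next, a *segment*. The first segment starts at time 1. Let $R$ be $c_0(J+2)$ times the number of cycles. A chain of $R$ registers in successive layers stores the last $R$ segment products, and a counter groups the segments into blocks of $R$.

Each block has $c_0(J+2)$ marks of one cycle, so it contains $c_0$ disjoint heavy intervals. By Lemma 6, the product of block $b$ factors as $U_b\otimes V_b$. The gates choose such a factorization, and a register keeps $U_b$.

Let $U_0$ and $z_0$ have all entries zero, and put
$$z_b=(V_b\otimes U_{b-1})\otimes z_{b-1}.$$
This is a max-plus recurrence with $q-1$ variables and weights in $[0,8W]$. Run the SSM given by the induction hypothesis on it, paused except at the ends of blocks.

At the end of block $b$, the original vector is $U_b\otimes z_b$ up to an additive constant. Multiplying by the stored products of the later segments, and then by the product since the latest mark, gives $x_t$. The construction uses $O(J)$ layers of width $O(B^q)=O(W^{q/J})$. ∎
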